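\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{\bf The Cost of Density When Only the Normalization Layers Are Tuned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By tuning its normalization layers alone, a frozen random ReLU network can reproduce any target of width $d$, using about $d^2$ neurons per target layer. We ask whether simple targets are cheaper, and find that the answer depends on the fraction $p$ of frozen weights that are nonzero. For $p\ge 1/d$, the width at which a network of bounded depth computes the identity on $\R^d$, or any given invertible banded matrix, is $d\cdot\min\{d,e^{pd}\}$, up to a factor $d^{\eps}$. Deleting frozen weights at random therefore lowers the cost from quadratic to almost linear. The lower bound applies to every full-rank target, and fully dense networks need $d^2$ neurons at any depth. In contrast, at density $1/s$, any target with $l$ layers of $s$ weights is realized with $\widetilde O(sl)$ neurons and nonzero frozen weights.
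\end{abstract}

\section{Introduction}

A normalization layer gives each neuron two trainable numbers, a scale and a shift. \citet{frankle} observed that training these numbers, with all weights left at random values, already gives useful image classifiers. \citet{giannou} gave a theoretical account of this: two frozen random layers with $d^2$ hidden neurons can be tuned to equal any layer of width $d$. They also proved that their construction survives when each frozen weight is kept only with probability $p=\Theta(\sqrt{\log d/d})$.

A network that must reach every $d\times d$ matrix needs $d^2$ tunable parameters. That count says nothing about a particular target. The identity map has no parameters, and a convolution has only a few, so one might expect both to be cheap. The role of $p$ is also unclear. When weights are trainable, an extra connection cannot reduce expressive power, because it can be set to zero. A frozen connection between two neurons that are in use has to be cancelled by the rest of the network. This leads to our question:
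\begin{quotation}
\begin{center}
\textit{How large must a frozen network be to compute one simple target, and can deleting frozen weights make that target cheaper?}
\end{center}
\end{quotation}

\paragraph{Our contributions.} We determine the exponent of the required width at every density.

\begin{theorem*}[Informal]
Keep each frozen weight with probability $p\ge1/d$. The width at which a network of sufficiently large constant depth can be tuned to compute the identity on $\R^d$ is
\[
w_*(d,p)=d\cdot\min\{d,\;e^{pd}\},
\]
up to an arbitrarily small power of $d$. No full-rank target is cheaper, and every invertible banded matrix is equally cheap.
\end{theorem*}

At $p=\lambda\log d/d$ the width is $d^{1+\min\{\lambda,1\}}$. Above the density $\log d/d$, the identity is essentially as expensive as an arbitrary matrix. Below it, the cost falls as weights are removed, until it is almost linear at $p=1/d$.

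We complement this in two ways. First, the saving extends to deep nonlinear targets with any sparsity pattern, which sparse frozen networks realize with polylogarithmic overhead. Second, dense frozen networks cannot obtain the saving through depth. With Gaussian weights and polylogarithmic depth they cannot obtain it by tolerating a constant error either.

\begin{remark}
The target is fixed before the weights are drawn, so our lower bounds cannot come from counting targets. Counting frozen weights does not suffice either. At $p=\log d/d$, two layers of $d$ neurons are joined by only about $d\log d$ weights, yet the required width is nearly $d^2$.
\end{remark}

Section~\ref{sec:results} states the results and Section~\ref{sec:tech} outlines the arguments. Complete proofs are in the Appendix.

\subsection{Related Work}

The closest results are those of \citet{giannou} and \citet{burkholz}. The latter improves the bound on the number of random features and covers convolutional architectures and general activations. For fully connected layers of width $d$, both use on the order of $d^2$ features. \citet{giannou} treat sparsification as a way to save frozen weights at unchanged width, and they leave lower bounds open. We use their model, their device of keeping ReLUs active with large shifts, and their two-layer linear system.

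\citet{gadhikar} study randomly masked networks whose remaining weights can be trained or pruned. There the required width grows as the density falls. \citet{williams} prove universal approximation when only biases are trained. Lower bounds for a single target neuron are known for shallow random feature models \citep{yehudai} and for neuron pruning \citep{malach,ferre}. Our targets are linear, and every layer is tunable.

With linear activations, our model is a multi-hop amplify-and-forward relay network, and computing the identity is called interference neutralization. Two dense hops achieve it with about $d^2$ relays \citep{rankov}, and comparing equations with amplification factors is a standard argument in that literature \citep{gou}. Lemma~\ref{lem:sard} is a form of this comparison that is valid for any mask and depth. \citet{gowaikar} found, for a different communication model, that sparse random connections help routing along disjoint paths.

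Fixed architectures that simulate all small circuits go back to \citet{valiant}, and \citet{dao} give one for sparse matrices. Those architectures are designed and have programmable gates or weights. Ours is random and its edges cannot be switched off individually, so we need \emph{induced} subgraphs of a random graph; see \citet{girao} for recent work on that subject. We find them with the spread theorem of \citet{fknp}. Our lower bound takes a union bound over zero patterns of polynomials, a method developed by \citet{ronyai} and applied to the minrank of random graphs by \citet{golovnev}.

\section{Preliminaries}

\paragraph{Notation.} The ReLU is $\sigma$, norms are Euclidean and logarithms are natural. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $d\to\infty$.

\paragraph{Frozen networks.} As in \citet{giannou}, the means and variances used for normalization are constants, as they are at inference time, and we absorb them into the scales and shifts. A frozen network of depth $L\ge2$ and density $p$ is
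\[
f(x)=\Gamma_LW_L\,\sigma\big(\cdots\sigma(\Gamma_1W_1x+\beta_1)\cdots\big)+\beta_L ,
\]
where $W_t\in\R^{d_t\times d_{t-1}}$ and $d_0=d_L=d$. Each entry of $W_t$ is a $\mathrm{Bern}(p)$ mask variable times a random variable with a density, and all these variables are independent. A \emph{tuning} is a choice of the diagonal matrices $\Gamma_t$ and the vectors $\beta_t$. The network has $N=d_1+\dots+d_L$ neurons. It has \emph{width} $w$ if $d_1=\dots=d_{L-1}=w$. A neuron with zero scale and shift outputs zero, so lower bounds for width $w$ also cover narrower layers.

The \emph{mask graph} $G$ has the inputs and neurons as vertices, arranged in layers $0,\dots,L$, and has an edge for each unmasked weight. We write $E(U,V)$ for the number of edges between $U$ and $V$.

\begin{definition}[Realization]
The network \emph{realizes} $g$ if some tuning gives $f(x)=g(x)$ for all $\|x\|\le1$.
\end{definition}

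\begin{definition}[Targets]
A target is \emph{full-rank} if, on some nonempty open subset of the unit ball, it is affine with an invertible linear part. An \emph{$(s,l)$-pattern} is a layered architecture with $d$ inputs, $d$ outputs and $l$ layers, each having at most $s$ neurons and at most $s$ connections. A target \emph{with this pattern} is a ReLU network, with affine last layer, obtained by assigning arbitrary weights to these connections and arbitrary biases to the neurons.
\end{definition}

\section{Main Results}\label{sec:results}

Our main theorem locates the threshold. It covers the identity and invertible one-dimensional convolutions with a bounded kernel and zero padding.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$ and an integer $b\ge0$. There are constants $L_0,c>0$ with the following property. Let $p=p(d)\in[1/d,1]$, and let $M\in\R^{d\times d}$ be invertible with $M_{ij}=0$ whenever $|i-j|>b$.
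\begin{enumerate}
\item[(a)] For some $L\le L_0$, the frozen network of depth $L$ and any width $w\ge d^{\eps}w_*(d,p)$ realizes $x\mapsto Mx$ w.h.p.
\item[(b)] A frozen network of depth $L\le c\log d$ and width $w\le d^{-\eps}w_*(d,p)$ w.h.p.\ does not realize $x\mapsto Mx$.
\end{enumerate}
\end{theorem}

Each half follows from a more general statement. The lower bound uses nothing about the target except its rank.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is $c>0$ such that the following holds for every $p=p(d)\in(0,1]$ and every full-rank target $g$. If
\[
w\le d^{-\eps}w_*(d,p)\qquad\text{and}\qquad L\le c\min\{pd,\;d^{\eps/4}\},
\]
then w.h.p.\ the frozen network of width $w$, depth $L$ and density $p$ does not realize $g$.
\end{theorem}

At the density $\Theta(\sqrt{\log d/d})$ of \citet{giannou}, this shows that their exponent $2$ is optimal for each individual full-rank layer, even if polylogarithmic depth is allowed. The upper bound applies to deep nonlinear targets.

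\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $s\ge d$ and $k,l\ge1$ be integers, let $p\in[1/s,1/2]$, and fix an $(s,l)$-pattern. Put $L=(3k+1)l$ and suppose that
\[
w\ge C\,s^{1+2/k}\,(1-p)^{-(1+1/k)s}\,\log(sL).
\]
Then w.h.p.\ the frozen network of width $w$, depth $L$ and density $p$ realizes every target with this pattern.
\end{theorem}

The parameter $k$ trades width for depth. Taking it logarithmic makes the overhead polylogarithmic.

\begin{corollary}\label{cor:universal}
Let $s\ge d$ and $p=1/s$. A frozen network of width $O(s\log(sl))$ and depth $O(l\log s)$ w.h.p.\ realizes every target with a given $(s,l)$-pattern. With depth $O(l\log^2s)$, w.h.p.\ a single frozen network realizes every target with every $(s,l)$-pattern. In both cases the number of neurons and the expected number of nonzero frozen weights are $\widetilde O(sl)$.
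\end{corollary}

In particular, the identity takes $O(d\log^2d)$ neurons at density $1/d$. Our last theorem shows that dense networks remain far from this without any restriction on depth.

\begin{theorem}\label{thm:dense}
Consider a frozen network with any depth $L$, any layer widths and $N$ neurons.
\begin{enumerate}
\item[(a)] Let $g$ be a full-rank target. If $p=1$ and $N<d^2$, then almost surely the network does not realize $g$. If $p\ge24\log d/d$ and $N<pd^2/2$, then w.h.p.\ it does not realize $g$.
\item[(b)] Let $p=1$, let $W_1$ have i.i.d.\ centered Gaussian entries, and let $d$ be large. Suppose that with probability at least $1/2$ some tuning satisfies $\|f(x)-x\|\le1/4$ on the unit ball. Then $NL\log N\ge cd^2$ for an absolute constant $c>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Below $p=1/d$ the cost of the identity rises again. The first input has a neighbor with probability at most $pw$, so width $\Omega(1/p)$ is necessary. Theorem~\ref{thm:upper} with $s=\lceil1/p\rceil$ shows that width $(1/p)^{1+\eps}$ suffices at constant depth.
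\end{remark}

\section{Our Techniques}\label{sec:tech}

The factor $e^{pd}$ has the same source in both bounds. At least $d$ neurons of each layer must be in use, and for small $p$ a neuron of the next layer avoids all of them with probability about $e^{-pd}$. With enough width, one can select neurons that have no unwanted connections. The main difficulty is to show that cancelling the unwanted connections is no cheaper than avoiding them, until the width is nearly $d^2$.

\subsection{The cost of cancellation}

\paragraph{Proof Sketch.} On a linear region, realization gives an equation $D_LW_L\cdots D_1W_1=M$ with diagonal matrices $D_t$. Call a neuron live if its diagonal entry is nonzero, and take a solution with the smallest number $n$ of live neurons.

\paragraph{Step 1.} By Sard's theorem, any infinitesimal change of a frozen weight can be compensated by the live scales. The derivatives of the product with respect to the frozen weights are rank-one matrices, and they therefore span a space of dimension at most $n$.

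\paragraph{Step 2.} Suppose some layer has many more than $d$ live neurons. Below the threshold width, they have many edges to live neurons in each adjacent layer. A linear algebra argument confines a large set of these edges to a small set of pairs, namely the pairs whose derivative lies in a certain space of dimension at most $n$. This set of pairs belongs to a family of size $d^{O(n)}$ that does not depend on the mask between the two layers. A random mask does not put so many edges into any member of the family. Hence $n=O(dL)$.

\paragraph{Step 3.} Since $M$ is invertible, each layer contains $d$ neurons such that the edges between consecutive selections have linearly independent derivatives. There are at most $n=O(dL)$ such edges per layer. Below the threshold width, however, every sequence of selections has $\Omega(pd^2)$ edges per layer on average. This is a contradiction when $L\le c\,pd$.

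\subsection{Reconstruction by avoidance}

\paragraph{Proof Sketch.} We replace each target connection by a long path, and each target neuron by two trees, one that collects its inputs and one that distributes its output. An induced copy of this graph in $G$ realizes the target once all other neurons are switched off.

Adding paths one at a time would cost a factor $e^{2ps}$, since a new vertex has to avoid the used neurons in both adjacent layers. To obtain $e^{ps}$, we find the whole copy at once. Containing an induced copy is not monotone in the edges, but it is monotone in the vertices. We view $G$ as a random vertex sample of a much larger mask graph, in which induced copies can be counted accurately, and apply the spread theorem to their vertex sets.

\subsection{Dense networks of any depth}

\paragraph{Proof Sketch.} For Theorem~\ref{thm:dense}(a), we apply Steps 1 and 3 to the first layer alone. For part (b), rotation invariance shows that a network which approximates the identity with probability $1/2$ approximates half of all rotations, for some value of its weights. Counting sign patterns shows that a small network cannot compute so many different functions.

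\section{Discussion and Future Work}

When only normalization layers are tuned, the density of the frozen weights decides whether a network can benefit from the sparsity of its target. Three limitations remain. The sharp lower bound assumes depth at most a constant multiple of $\min\{pd,d^{\eps/4}\}$, and for deeper networks we prove only Theorem~\ref{thm:dense}. The sharp threshold concerns exact realization, and our approximation lower bound covers only dense Gaussian weights. Finally, Theorem~\ref{thm:upper} is an existence statement. We do not know whether gradient descent, or any efficient algorithm, finds a suitable tuning at the threshold width.

\appendix

\section{Standard Tools}

\begin{fact}[Chernoff bounds]\label{f:chernoff}
Let $X$ be binomial or hypergeometric with mean $\mu$. For $z>\mu$ and $\eta\in(0,1)$,
\[
\prob(X\ge z)\le(e\mu/z)^z,\qquad \prob(X\le\eta\mu)\le e^{-(1-\eta+\eta\log\eta)\mu}.
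\]
\end{fact}

\begin{fact}[\citealp{warren}; see \citealp{alon}]\label{f:warren}
Any $h\ge1$ real polynomials of degree at most $k\ge1$ in $n$ variables take at most $(22kh)^n$ sign patterns in $\{-,0,+\}^h$.
\end{fact}

A nonempty family of subsets of a finite set $X$, with repeats allowed, is \emph{$\kappa$-spread} if each $U\subseteq X$ is contained in at most a $\kappa^{-|U|}$ fraction of its members.

\begin{fact}[\citealp{fknp}, Theorem 1.6]\label{f:spread}
There is an absolute constant $C_0\ge1$ such that, for any $\kappa$-spread family of sets of size at most $\ell$, a uniformly random subset of $X$ of size $\lceil C_0\kappa^{-1}|X|\log\ell\rceil$ contains a member of the family with probability tending to $1$ as $\ell\to\infty$, uniformly in the family.
\end{fact}

\section{The Cost of Cancellation}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The first subsection makes no assumption on depth, width or density.

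\subsection{Derivatives at a solution}

Suppose $f$ equals a full-rank target on an open set where the target has invertible linear part $M$. Shrink this set, one neuron at a time, until every pre-activation is affine on it and is either positive throughout or nonpositive throughout. Then
\begin{equation}\label{eq:linear}
D_LW_L\cdots D_1W_1=M,
\end{equation}
where $D_t$ is $\Gamma_t$ with the entries of inactive hidden neurons replaced by zero. It suffices to show that \eqref{eq:linear} has no solution in diagonal matrices $D=(D_1,\dots,D_L)$.

For any $D$, let $\gamma_v$ be the diagonal entry of neuron $v$, and call $v$ \emph{live} if $\gamma_v\ne0$. Inputs are also called live, but are not counted as neurons. For $v$ in layer $t\ge1$, define $a_v,b_v\in\R^d$ by
\[
a_v=\text{column $v$ of }D_LW_L\cdots W_{t+1}D_t,\qquad
b_v^\top=\text{row $v$ of }D_tW_t\cdots D_1W_1 .
\]
For $t=L$ the first product is $D_L$. For an input $v$, let $b_v$ be the corresponding standard basis vector. Write $\Phi$ for the left side of \eqref{eq:linear}. Then
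\begin{equation}\label{eq:deriv}
\frac{\partial\Phi}{\partial(W_t)_{uv}}=a_ub_v^\top,\qquad
\frac{\partial\Phi}{\partial\gamma_v}=\gamma_v^{-2}a_vb_v^\top\ \ (v\text{ live}),\qquad
\Phi=\sum_{\substack{v\text{ live}\\ \text{in layer }t}}\gamma_v^{-1}a_vb_v^\top .
\end{equation}

\begin{lemma}\label{lem:sard}
Fix $M$. Almost surely, at every solution of \eqref{eq:linear} with $n$ live neurons, the matrices $a_ub_v^\top$ over all edges $v\to u$ of $G$ span a space of dimension at most $n$.
\end{lemma}

\begin{proof}
Fix the mask, and let $\omega$ be the vector of unmasked weights. Fix a set $S$ of neurons. The pairs $(\omega,D)$ that solve \eqref{eq:linear} and have exactly $S$ as their live neurons form a semialgebraic set, which is a finite union of smooth manifolds \citep{bcr}. By Sard's theorem, Lebesgue-almost every $\omega$ is a regular value of the projection $(\omega,D)\mapsto\omega$ on each of these manifolds, for every $S$. Since $\omega$ has a density, this holds almost surely.

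Take such an $\omega$, a solution $D$ and an edge $v\to u$. The differential of the projection at $(\omega,D)$ is onto. So the manifold has a tangent vector whose $\omega$-part is the unit vector of this edge, and whose $D$-part is supported on $S$. The derivative of $\Phi$ along this vector is zero. By \eqref{eq:deriv}, $a_ub_v^\top$ lies in the span of the $n$ matrices $\partial\Phi/\partial\gamma_z$, $z\in S$.
\end{proof}

\begin{lemma}\label{lem:bases}
Let $M$ be invertible, assume the conclusion of Lemma~\ref{lem:sard}, and take a solution with $n$ live neurons. Let $I_0$ be the set of inputs. Each layer $t\ge1$ contains a set $I_t$ of $d$ live neurons for which $(a_v)_{v\in I_t}$ and $(b_v)_{v\in I_t}$ are both bases of $\R^d$. Moreover, $E(I_{t-1},I_t)\le n$ for $1\le t\le L$.
\end{lemma}

\begin{proof}
Apply the Cauchy--Binet formula to the last identity in \eqref{eq:deriv}. Since $\det M\ne0$, some term is nonzero, and it gives $I_t$. The $d^2$ matrices $a_ub_v^\top$ with $u\in I_t$ and $v\in I_{t-1}$ are linearly independent. By Lemma~\ref{lem:sard}, at most $n$ of them correspond to edges.
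\end{proof}

The next lemma says that linearly independent rank-one matrices cannot be concentrated in small subspaces on both sides.

\begin{lemma}\label{lem:side}
Let $(a_vb_v^\top)_{v\in S}$ be linearly independent, with $|S|=m\ge1$. There is $V\subseteq S$ with $|V|\ge m/3$ such that one of the families $(a_v)_{v\in V}$, $(b_v)_{v\in V}$ has at most $2\sqrt m\dim Y$ members in any subspace $Y$.
\end{lemma}

\begin{proof}
Choose a subspace $P$ that maximizes $|\{v\in S:a_v\in P\}|-2\sqrt m\dim P$. The maximum is nonnegative, so $\dim P\le\sqrt m/2$. Let $V_a=\{v:a_v\notin P\}$. A subspace $Y$ contains $a_v$ for at most $2\sqrt m\dim Y$ indices $v\in V_a$, since otherwise $P+Y$ would give a larger value. Define $Q$ and $V_b$ in the same way from the vectors $b_v$. If $v\notin V_a\cup V_b$, then $a_vb_v^\top$ lies in $P\otimes Q$, which has dimension at most $m/4$. By independence, $|V_a\cup V_b|\ge3m/4$. Take the larger of $V_a$ and $V_b$.
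\end{proof}

\subsection{Two properties of the mask}

Assume from now on the hypotheses of Theorem~\ref{thm:lower}, with $c\le1$ and $d$ large, and put $\Delta=pd$. If $w<d$, then \eqref{eq:linear} fails because of rank. So we may assume
\[
d\le w\le d^{2-\eps},\qquad \Delta\ge\eps\log d,\qquad L\le d^{\eps/4}.
\]
Fix $\eta=\eta(\eps)\in(0,1)$ with $1-\eta+\eta\log\eta\ge1-\eps/4$. We first show that edges cannot be avoided.

\begin{lemma}\label{lem:many}
W.h.p.\ the following both hold.
\begin{enumerate}
\item[(i)] If $U,V$ lie in adjacent layers, in either order, with $|U|=d$ and $|V|\ge4d/\eps$, then $E(U,V)>\eta\Delta|V|$.
\item[(ii)] If $I_t$ is a $d$-subset of layer $t$ for $0\le t\le L$, then $\sum_{t=1}^LE(I_{t-1},I_t)>\eta\Delta dL$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\log(w/d)\le\min\{\log d,\Delta\}-\eps\log d\le(1-\eps)\Delta$. Since $\Delta\to\infty$, for $m\ge d$ a layer has at most $(ew/d)^m\le e^{(1-3\eps/4)\Delta m}$ subsets of size $m$.

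For fixed $U,V$ with $|V|=m$, the variable $E(U,V)$ is binomial with mean $\Delta m$. By Fact~\ref{f:chernoff}, it violates (i) with probability at most $e^{-(1-\eps/4)\Delta m}$. So (i) fails with probability at most
\[
2L\sum_{m\ge4d/\eps}e^{\Delta d-\eps\Delta m/2}\le2L\sum_{m\ge4d/\eps}e^{-\eps\Delta m/4}=o(1).
\]
In (ii) there are at most $e^{(1-3\eps/4)\Delta dL}$ sequences of sets. For each one the sum is binomial with mean $\Delta dL$. So (ii) fails with probability at most $e^{-\eps\Delta dL/2}$.
\end{proof}

Next we show that edges cannot concentrate on the pairs whose derivatives lie in a small subspace. Let $D$ be any tuple of diagonal matrices with $n$ live neurons, not necessarily a solution. Let $U$ and $V$ be sets of live vertices in layers $t$ and $t-1$. Let $T$ be a space of dimension at most $n$ spanned by some of the matrices $a_ub_v^\top$ with $(u,v)\in U\times V$. We call
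\[
K=\{(u,v)\in U\times V:\ a_ub_v^\top\in T\}
\]
an \emph{$n$-container} in layer $t$, and write $E(K)$ for the number of its pairs that are edges of $G$.

\begin{lemma}\label{lem:container}
W.h.p., for every $n\ge d$, every $n$-container $K$ satisfies
\[
E(K)\le 3d^{\eps/4}p|K|+60n/\eps .
\]
\end{lemma}

\begin{proof}
Fix $t$ and $n$, and condition on all weight matrices except $W_t$. For $u$ in layer $t$ and $v$ in layer $t-1$, the entries of $a_ub_v^\top$ are polynomials of degree at most $L$ in $D$, and they do not involve $W_t$. The family of all $n$-containers in layer $t$ is therefore determined by the conditioning.

We count this family. Since $N\le Lw\le d^2$, there are at most $d^{2n}$ choices of the live neurons. There are then at most $2^{n+d}\le d^n$ choices of $U$ and $V$, and at most $(w^2+1)^n\le d^{4n}$ choices of a set $F$ of pairs that indexes a basis of $T$. A pair $(u,v)\in U\times V$ belongs to $K$ exactly when the Gram determinant of $a_ub_v^\top$ together with the matrices indexed by $F$ vanishes. These determinants are at most $d^4$ polynomials in the $n$ live scales, of degree at most $2L(n+1)\le4L^2w\le4d^2$. By Fact~\ref{f:warren}, they have at most $d^{7n}$ sign patterns. In total there are at most $d^{14n}$ containers.

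For each container, $E(K)$ is conditionally binomial with mean $p|K|$. With $z$ equal to the claimed bound, Fact~\ref{f:chernoff} gives $\prob(E(K)\ge z)\le d^{-\eps z/4}\le d^{-15n}$. The total failure probability is at most $L\sum_{n\ge d}d^{-n}=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $c=\eta\eps/200$, and assume the conclusions of Lemmas~\ref{lem:sard}, \ref{lem:many} and \ref{lem:container}. Suppose that \eqref{eq:linear} has a solution. Choose one with the smallest number $n$ of live neurons, and take the sets $I_t$ of Lemma~\ref{lem:bases}. Let $m$ be the largest number of live neurons in one layer, so that $d\le n\le Lm$.

\paragraph{Independence within a layer.} The product $\Phi$ is linear in $D_t$. If the matrices $\partial\Phi/\partial\gamma_v$ of the live neurons of layer $t$ were dependent, we could move $D_t$ along the dependence until one of these scales vanished. This would give a solution with fewer live neurons. So in each layer the matrices $a_vb_v^\top$ of the live neurons are independent.

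\paragraph{No layer has many live neurons.} Suppose $m\ge12d/\eps$. The maximum is then attained in a hidden layer $t$. Apply Lemma~\ref{lem:side} to the live neurons of this layer, and obtain $V$ with $|V|\ge m/3\ge4d/\eps$.

Assume first that the conclusion of that lemma holds for $(b_v)_{v\in V}$. Put $U=I_{t+1}$, and for $u\in U$ let $Y_u=\spn\{b_v:v\in V,\ v\to u\text{ is an edge}\}$. Since $(a_u)_{u\in U}$ is a basis, the matrices of the edges between $V$ and $U$ span
\[
T=\bigoplus_{u\in U}a_u\otimes Y_u .
\]
Lemma~\ref{lem:sard} gives $\sum_u\dim Y_u=\dim T\le n$. The corresponding $n$-container is $K=\{(u,v)\in U\times V:b_v\in Y_u\}$. It contains every edge between $U$ and $V$, and
\[
|K|\le2\sqrt m\sum_{u\in U}\dim Y_u\le2Lm^{3/2}.
\]
If the conclusion of Lemma~\ref{lem:side} holds instead for $(a_v)_{v\in V}$, put $U=I_{t-1}$ and $Y_u=\spn\{a_v:v\in V,\ u\to v\text{ is an edge}\}$. Then $T=\bigoplus_uY_u\otimes b_u$ gives an $n$-container in layer $t$ with the same two properties.

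In both cases $p\sqrt m\le p\sqrt w\le\Delta d^{-\eps/2}$. Lemmas~\ref{lem:many}(i) and \ref{lem:container}, together with $L\le c\min\{\Delta,d^{\eps/4}\}$, give
\[
\frac{\eta\Delta m}{3}<E(U,V)=E(K)\le6L\,d^{-\eps/4}\Delta m+\frac{60Lm}{\eps}\le\frac{66c}{\eps}\,\Delta m<\frac{\eta\Delta m}{3}.
\]
This contradiction shows that $m<12d/\eps$.

\paragraph{Conclusion.} We now have $n\le12Ld/\eps\le12c\Delta d/\eps<\eta\Delta d$. By Lemma~\ref{lem:bases},
\[
\sum_{t=1}^LE(I_{t-1},I_t)\le Ln<\eta\Delta dL,
\]
which contradicts Lemma~\ref{lem:many}(ii). \qed

\section{Reconstruction by Avoidance}\label{app:upper}

We prove Theorem~\ref{thm:upper} and Corollary~\ref{cor:universal}, and then complete the proof of Theorem~\ref{thm:main}.

\subsection{Induced copies}

Let $H$ be a graph with layers $0,\dots,L$ and edges only between consecutive layers. Its first and last layers are the $d$ inputs and $d$ outputs, which we call \emph{terminals}. Its other vertices are \emph{hidden}. An \emph{induced copy} of $H$ in a mask graph is an injection that preserves layers, adjacency and non-adjacency, and fixes each terminal. For a set $P$ of hidden vertices, $H_P$ denotes the subgraph induced by $P$ and all terminals. The \emph{cycle rank} of a multigraph is the smallest number of edges whose deletion leaves a forest.

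\begin{lemma}\label{lem:embed}
Let $L\ge k+1$ and $p\in[1/s,1/2]$. Suppose that $H$ has at most $s$ vertices in each layer and maximum degree at most $\delta\ge1$. Suppose also that, for every $P$, merging all terminals of $H_P$ into one vertex gives a multigraph of cycle rank at most $|P|/k$. Put
\[
R=\delta\,s^{1+1/k}(1-p)^{-(1+1/k)s}.
\]
If $w\ge40C_0R\log(sL)$, then $G$ contains an induced copy of $H$ with probability tending to $1$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Let $H$ have $h$ hidden vertices. Let $e_P$ and $\bar e_P$ count the edges and non-edges between consecutive layers of $H_P$, and put $\pi_P=p^{e_P}(1-p)^{\bar e_P}$. Write $\pi$ for the value when $P$ contains all hidden vertices. Note that $\pi_\emptyset=1$.

\emph{A large host.} Let $\widehat G$ be a mask graph of depth $L$, density $p$ and width $n$. In this step $n\to\infty$ and everything else is fixed. We claim that, with probability tending to $1$, every induced copy of every $H_P$ in $\widehat G$ has between $\frac12n^{h-|P|}\pi/\pi_P$ and $2n^{h-|P|}\pi/\pi_P$ extensions to an induced copy of $H$.

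This is trivial if $|P|=h$. Otherwise, fix a layer-preserving injection of $P$, and condition on its being an induced copy of $H_P$. The expected number of extensions is $(1+o(1))n^{h-|P|}\pi/\pi_P$. Among the unexposed pairs of vertices, $O(n)$ have an endpoint in the copy, and changing one of them changes the count by $O(n^{h-|P|-1})$. Each of the other $O(n^2)$ pairs changes it by $O(n^{h-|P|-2})$. By the bounded differences inequality, the count leaves the stated range with probability $e^{-\Omega(n)}$. There are only polynomially many injections, so the claim follows.

\emph{Spread.} Fix a host with this property, and consider the hidden vertex sets of all induced copies of $H$, with multiplicity. We show that this family is $n/(4R)$-spread. Let $U$ be a nonempty set of hidden host vertices contained in some member. Every copy that contains $U$ restricts to an induced copy of some $H_P$ whose hidden vertices map onto $U$. The numbers $e_P$ and $\bar e_P$ are the same for all these restrictions, since they can be read from $\widehat G$.

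In the subgraph of $\widehat G$ induced by $U$ and the terminals, let $q$ be the number of components without a terminal. To specify a restriction, choose the preimage of one vertex in each such component, and then follow edges from these vertices and from the terminals. This gives at most $s^q\delta^{|U|}$ restrictions.

After the terminals are merged, the subgraph has $|U|+1$ vertices and $q+1$ components. The assumption on cycle rank gives $e_P\le|U|-q+|U|/k$. Since $p\ge1/s$,
\[
p^{-e_P}\le s^{(1+1/k)|U|-q}.
\]
To bound $\bar e_P$, let $u_t$ be the number of vertices of $U$ in hidden layer $t$, and put $u_0=u_L=d$. All these numbers are at most $s$. Choose a hidden layer $j$ with $u_j\le|U|/(L-1)\le|U|/k$. Then
\[
\bar e_P\le\sum_{t=1}^Lu_{t-1}u_t\le s\sum_{t=1}^{j}u_t+s\sum_{t=j}^{L-1}u_t\le(1+1/k)\,s|U| .
\]
By the extension counts for $P$ and for $\emptyset$, the fraction of copies that contain $U$ is at most
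\[
s^q\delta^{|U|}\cdot\frac{4}{n^{|U|}\pi_P}\le4\Big(\frac Rn\Big)^{|U|}\le\Big(\frac{4R}{n}\Big)^{|U|}.
\]

\emph{Sampling.} Put $\ell=sL\ge h$. Independently of the edges of $\widehat G$, choose a uniformly random set of $\lceil4C_0R(L-1)\log\ell\rceil$ of its $(L-1)n$ hidden vertices. If the host has the property above, then by Fact~\ref{f:spread} the sample contains the hidden vertices of an induced copy of $H$, with probability $1-o(1)$ as $s\to\infty$, uniformly in large $n$.

Each layer receives at most $5C_0R\log\ell\le w/8$ sampled vertices in expectation. By Fact~\ref{f:chernoff}, some layer receives more than $w$ with probability at most $Le^{-w}=o(1)$. Add or remove vertices, without looking at the edges, until each hidden layer has exactly $w$. Together with the terminals, these vertices induce a graph with the distribution of $G$. With probability $1-o(1)$ nothing was removed. Letting $n\to\infty$ proves the lemma.
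\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{The graph.} Put $r=\lceil s^{1/k}\rceil$. For every $1\le j\le s$ there is a rooted tree with exactly $j$ leaves, all at depth $k$, and at most $r$ children per vertex. To obtain it, take $j$ root-to-leaf paths in the complete $r$-ary tree.

Represent each vertex in layer $i$ of the pattern by a \emph{root} in layer $(3k+1)i$ of $H$. If the vertex has outgoing connections, attach such a tree pointing forward, with one leaf for each of them. If it has incoming connections, attach such a tree pointing backward. For each connection of the pattern, join its two leaves by a \emph{wire}, that is, a path with $k$ new inner vertices.

Every layer of $H$ has at most $s$ vertices, and the maximum degree is at most $2r\le4s^{1/k}$. Without the wires, $H$ is a forest with at most one terminal in each tree, so it remains a forest when the terminals are merged. Every cycle in a merged $H_P$ therefore traverses a whole wire. At most $|P|/k$ wires lie entirely in $H_P$, and deleting one edge from each destroys all cycles. Thus Lemma~\ref{lem:embed} applies with $\delta=4s^{1/k}$. For $C=160C_0$, w.h.p.\ $G$ contains an induced copy of $H$. Almost surely the frozen weights on its edges are nonzero.

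\paragraph{The tuning.} Take any target with the given pattern. Give every neuron outside the copy zero scale and zero shift. Because the copy is induced, each neuron in it now receives signals only from its predecessors in $H$.

Give every neuron in the copy scale $1$, except for the first inner vertex of each wire. The scale of that vertex is the target weight of the connection, divided by the product of the frozen weights along the root-to-root path through the wire.

Choose the shifts layer by layer. At a vertex that is not a root, take the shift large enough to make the pre-activation positive on the unit ball. The network is then affine between consecutive layers of roots, and the coefficient from one root to another is the corresponding target weight. At a root, choose the shift so that the constant term equals the target bias. By induction, every root computes the same function as its target neuron. \qed

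\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Take $k=\lceil\log s\rceil$. Then $s^{2/k}\le e^2$ and $(1-1/s)^{-2s}\le16$, which gives the first statement.

For the second, let $n\in[s,2s)$ be a power of two. \citet{dao} show, in the proof of their Theorem~3, that every $n\times n$ matrix with at most $n$ nonzero entries is a product of $O(\log n)$ butterfly factor matrices, whose supports are fixed in advance and have $2n$ entries each. Pad each target matrix with zeros, factor it in this way, and keep the inserted ReLUs active with large biases. Every target with any $(s,l)$-pattern then agrees on the unit ball with a target having one fixed $(4s,O(l\log s))$-pattern. Apply Theorem~\ref{thm:upper} to that pattern, with the same $k$ and $p$.

In both cases there are at most $Lw$ neurons, and at most $Lpw^2$ nonzero weights in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

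\paragraph{Part (b).} If $w<d$, the claim follows from rank. Otherwise $pd\ge\eps\log d$, so $\min\{pd,d^{\eps/4}\}\ge\eps\log d$ for large $d$, and Theorem~\ref{thm:lower} applies.

\paragraph{Part (a) when $pd\le\log d$.} Put $k=\lceil6/\eps\rceil$, $l=2(2b+1)k$ and $h=\lceil d/l\rceil$. We compute $Mx$ in $l$ layers, overwriting the input as we go. For $j<l$, layer $j$ stores the coordinates $(Mx)_i$ with $i\le jh$ and the coordinates $x_i$ with $i>jh-b$. Layer $l$ stores $Mx$. Each layer has at most $d+b$ neurons. Since $M$ is banded, each layer is a linear function of the previous one with at most $d+b+(2b+1)h$ nonzero weights. For large $d$ this is at most $s=\lceil(1+1/k)d\rceil$.

With large biases to keep the ReLUs active, $x\mapsto Mx$ therefore agrees on the unit ball with a target having an $(s,l)$-pattern. Theorem~\ref{thm:upper} realizes it at the constant depth $L_0=(3k+1)l$. Since $p\to0$ and $e^{pd}\le d$, the required width is at most
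\[
d^{1+2/k+o(1)}\exp\big((1+1/k)^2(1+o(1))\,pd\big)\le d^{5/k+o(1)}\cdot de^{pd}\le d^{\eps}w_*(d,p).
\]

\paragraph{Part (a) when $pd>\log d$.} We use the two-layer linear system of \citet{giannou}. Here $w\ge d^{2+\eps}\ge9d^2\log d$ for large $d$. A hidden neuron has both an incoming and an outgoing edge with probability at least $1/3$. If it does, choose one edge of each kind uniformly at random. This assigns it a uniformly random input--output pair. A given pair is assigned to no neuron with probability at most $(1-1/(3d^2))^w\le d^{-3}$. So w.h.p.\ we can select one neuron for each of the $d^2$ pairs.

For each selected neuron $v$, form the product of column $v$ of $W_2$ with row $v$ of $W_1$. The determinant of these $d^2$ matrices, viewed as vectors, is a polynomial in the unmasked weights. It equals $\pm1$ when the chosen edges have weight $1$ and all others have weight $0$, so it is almost surely nonzero. Hence $W_2\Gamma_1W_1=M$ has a diagonal solution. Take $\beta_1$ large, $\Gamma_2=I$ and $\beta_2=-W_2\beta_1$. \qed

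\section{Dense Networks of Any Depth}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(a)]
By Lemma~\ref{lem:bases}, almost surely any realization gives a set $I_1$ of $d$ first-layer neurons with $E(I_0,I_1)\le N$. If $p=1$, this says that $N\ge d^2$.

Now let $p\ge24\log d/d$ and $N<pd^2/2$. By Fact~\ref{f:chernoff}, a given first-layer neuron has fewer than $pd/2$ incoming edges with probability at most $e^{-pd/8}\le d^{-3}$. There are fewer than $d^2$ such neurons. So with probability at least $1-1/d$, every choice of $I_1$ has $E(I_0,I_1)\ge pd^2/2>N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(b)]
Call $O\in SO(d)$ \emph{attainable} if some tuning satisfies $\|f(x)-Ox\|\le1/4$ on the unit ball. This happens exactly when the identity is attainable after $W_1$ is replaced by $W_1O^{-1}$, which has the same distribution. So each $O$ is attainable with probability at least $1/2$. By Fubini's theorem, we can fix frozen weights for which the attainable rotations have Haar measure at least $1/2$.

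The trace has mean zero and is $\sqrt d$-Lipschitz in the Frobenius norm. By concentration of measure on $SO(d)$ \citep[Chapter 5]{meckes}, the set $\{O:\tr O\ge d/2\}$ has measure at most $e^{-c_0d^2}$ for an absolute constant $c_0>0$. A greedy choice gives at least $\frac12e^{c_0d^2}$ attainable rotations with $\tr(O^\top O')<d/2$ for every two of them.

For such a pair, some standard basis vector $e_j$ has $\|Oe_j-O'e_j\|>1$. The corresponding tuned networks then satisfy $|f_i(e_j)-f'_i(e_j)|>1/(2\sqrt d)$ for some $i$, and both values lie in $[-2,2]$. The chosen rotations therefore give distinct sign patterns of the numbers $f_i(e_j)-\theta$, where $i,j\le d$ and $\theta$ ranges over the multiples of $1/(2\sqrt d)$ in $[-2,2]$. There are at most $9d^3$ such numbers.

We count these patterns layer by layer, as in \citet{bartlett}. Once the signs of all earlier pre-activations at $e_1,\dots,e_d$ are fixed, the pre-activations of the next layer at these points are polynomials of degree at most $L\le N$ in the $2N$ tunable parameters. In the last layer, the same is true of the numbers $f_i(e_j)-\theta$. Each layer involves at most $9N^3$ polynomials. By Fact~\ref{f:warren},
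\[
\tfrac12e^{c_0d^2}\le(198N^4)^{2NL}.
\]
Taking logarithms completes the proof.
\end{proof}

\end{document}
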